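\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rmk}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sech}{sech}

\title{When do causal and anticausal merging of predictors agree?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We compare the two predictors that Causal Maximum Entropy (CMAXENT) produces from the same first and second moments, one treating the covariates as causes of the target and the other treating them as effects.
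For a binary target and two covariates, Garrido Mejia, Bl\"obaum, Sch\"olkopf and Janzing proved that the two decision boundaries are parallel.
We show, in every dimension, that they coincide if and only if the classes are balanced.
Otherwise, the causal predictor assigns the rarer label on a strictly larger half-space, and the boundaries are less than one standard deviation apart, whatever the imbalance and the strength of the signal.
The proof rests on a cumulant inequality obtained from a parabolic maximum principle.
We also determine how far parallelism extends.
Given at least two covariates, if there are three or more classes or a single covariance between covariates is unknown, then for almost all class means no pair of classes has parallel boundaries.
\end{abstract}

\section{Introduction}

Information about a target variable often comes in pieces.
One study relates a diagnosis to a blood marker, another relates it to an imaging score, and a third reports only how marker and score vary together.
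Many joint distributions fit such reports, so merging them into one predictor requires a rule for choosing among those distributions.
Maximum Entropy (MAXENT) is one such rule \cite{jaynes}.
Its causal version, CMAXENT, maximises entropy one mechanism at a time, from causes to effects \cite{sun,janzing21}.
The outcome can therefore depend on whether the covariates are taken to cause the target (the causal direction) or to be caused by it (the anticausal direction).

For one binary and one real variable, Janzing, Sun and Sch\"olkopf \cite{janzing09} showed that the two directions give different joint distributions unless the variables are independent.
Different joint distributions may still lead to the same decisions.
Garrido Mejia et al.\ \cite{source} took up this question for a binary target and two covariates.
They identified the two predictors as a logistic regression and Linear Discriminant Analysis (LDA), and proved that the decision boundaries have equal slopes when all first and second moments are given.
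They noted that the boundaries might nevertheless be distinct, and suggested that their results carry over to discrete targets.

Do the two directions, then, ever make the same decisions?
If they do not, which class does each favour, and by how much?
And does equality of slopes survive a third class?
This article answers these questions.

The earlier work closest to ours concerns slopes.
With Gaussian covariates, least squares recovers the direction of a single-index model \cite{brillinger,liduan}, and least squares also yields the LDA directions \cite{haggstrom,htb}.
The Stein identity behind the first fact is known for softmax models too; see, for example, \cite[Lemma G.4]{chen}.
Logistic regression and LDA have also been compared when the \emph{classes} are Gaussian, in terms of efficiency \cite{efron} and in the limit of infinite imbalance \cite{glasserman}.
In that setting both models are correctly specified.
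In the causal direction of CMAXENT it is the \emph{marginal} of the covariates that is Gaussian, and for this setting we know of no earlier result that orders the two thresholds or bounds their distance.

Our contributions are the following.
\begin{itemize}
\item For a binary target and any number of covariates, the boundaries coincide exactly when the classes are balanced. Otherwise the causal predictor favours the rarer class, and the Mahalanobis distance between the boundaries lies strictly between $0$ and $1$. The upper bound cannot be lowered to $0.61$ (Theorem~\ref{th:binary}).
\item With three or more classes, equality of slopes fails for every pair of classes outside a null set of class means. The two boundaries can be arbitrarily close to perpendicular (Theorem~\ref{th:multi}).
\item The same generic failure occurs for every pattern of missing covariances between covariates (Theorem~\ref{th:partial}).
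\end{itemize}

Section~\ref{sec:prelim} fixes notation and recalls CMAXENT.
Section~\ref{sec:known} compares the predictors when all covariances are known, and Section~\ref{sec:partial} when some are missing.
Section~\ref{sec:discussion} discusses what remains open.
The proofs are in the appendix.

\section{Notation and preliminaries}\label{sec:prelim}

\subsection{Notation}

The target $Y$ takes values in $\{1,\dots,K\}$ with $K\ge2$, and the covariate vector $X$ takes values in $\R^d$.
We write $\varphi$ and $\Phi$ for the standard normal density and distribution function, $\sigma(x)=1/(1+e^{-x})$, $e_k$ for coordinate vectors, and $\one$ for the all-ones vector.
Let
\[
\cM=\{M\in\R^{d\times K}: M\one=0\}.
\]
Null sets in $\cM$ are taken with respect to Lebesgue measure on this vector space.

Under the 0--1 loss, a predictor $p(y\mid x)$ chooses a most probable label.
Its \emph{decision boundary between classes $j$ and $k$} is the set where $p(j\mid x)=p(k\mid x)$.

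\subsection{Causal Maximum Entropy}

Given expectation constraints, MAXENT selects the distribution of largest entropy that satisfies them.
CMAXENT \cite{sun,janzing21} has two steps.
The first maximises the entropy of the cause under the constraints that involve the cause alone.
The second keeps that marginal fixed and maximises the conditional entropy of the effect under the remaining constraints.
As in \cite{source}, the vector $X$ is treated as one block, and no independences are imposed among its coordinates.

\section{Known predictor covariances}\label{sec:known}

After centring $X$, the constraints are
\begin{equation}\label{eq:constraints}
P(Y=k)=\pi_k>0,\qquad \E[X1_{Y=k}]=m_k,\qquad \E[X]=0,\qquad \E[XX^\top]=\Sigma\succ0 .
\end{equation}
All of these can be computed from bivariate distributions.
Put $M=(m_1,\dots,m_K)\in\cM$ and $\Pi=\diag(\pi)$, and let $\mu_k=m_k/\pi_k$ be the class means.
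The setting of \cite{source} is $K=d=2$, where the vector called $\phi$ equals $2m_1$.

The forms of the two predictors are known \cite{janzing09,source}.
We record them together with the facts about existence and regularity that the comparison needs.

\subsection{The causal direction}

The first step of CMAXENT gives $X\sim\cN(0,\Sigma)$, and this marginal need not be compatible with $M$.
We call $M$ \emph{admissible} if \eqref{eq:constraints} is satisfied by $X\sim\cN(0,\Sigma)$ together with some everywhere positive conditional distribution of $Y$.
The set of admissible $M$ is denoted by $\cA(\pi,\Sigma)$.

\begin{prop}[Predictor in the causal direction]\label{prop:causal}
The set $\cA(\pi,\Sigma)$ is an open convex neighbourhood of $0$ in $\cM$.
For admissible $M$, the causal CMAXENT predictor is
\begin{equation}\label{eq:softmax}
p_k(x)=\frac{\exp(w_k^\top x+b_k)}{\sum_j\exp(w_j^\top x+b_j)}
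\end{equation}
for unique $W=(w_1,\dots,w_K)\in\cM$ and $b\perp\one$.
For fixed $\pi$ and $\Sigma$, the map $W\mapsto M$ is a diffeomorphism from $\cM$ onto $\cA(\pi,\Sigma)$, and it is real-analytic along every open ray $\{\epsilon U:\epsilon>0\}$.
If $K=2$, then $M$ is admissible if and only if
\begin{equation}\label{eq:admissible}
r:=(m_1^\top\Sigma^{-1}m_1)^{1/2}<\varphi(\Phi^{-1}(\pi_1)).
\end{equation}
\end{prop}

\begin{rmk}
Since \eqref{eq:softmax} is positive, admissibility is also necessary for a solution of this form.
It is therefore implicit whenever the causal predictor is described as a logistic regression.
The threshold in \eqref{eq:admissible} is the classical limit on the correlation between a normal and a binary variable \cite{gradstein}.
\end{rmk}

\subsection{The anticausal direction}

Here the constraints determine the distribution of the cause $Y$, and only the second step remains.

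\begin{prop}[Predictor in the anticausal direction]\label{prop:anticausal}
For admissible $M$, the matrix $S=\Sigma-M\Pi^{-1}M^\top$ is positive definite, and anticausal CMAXENT gives $X\mid Y=k\sim\cN(\mu_k,S)$.
The log-odds of class $j$ against class $k$ are
\begin{equation}\label{eq:lda}
\log\frac{\pi_j}{\pi_k}+(v_j-v_k)^\top\Big(x-\frac{\mu_j+\mu_k}{2}\Big),
\qquad v_k=S^{-1}\Big(\mu_k-\frac1K\sum_i\mu_i\Big).
\end{equation}
\end{prop}

Write $V=(v_1,\dots,v_K)\in\cM$.
We say that the causal and anticausal boundaries between $j$ and $k$ are \emph{parallel} if $w_j-w_k$ and $v_j-v_k$ are linearly dependent.

\subsection{The geometry of the decision boundaries}

We start with what the two directions share.
With $X\sim\cN(0,\Sigma)$ and $p=(p_1,\dots,p_K)^\top$, define
\[
L=\E[\diag p(X)-p(X)p(X)^\top],\qquad R=\Pi-\pi\pi^\top-M^\top\Sigma^{-1}M .
\]
In the causal model, these are the error covariances of the best predictor and of the best affine predictor of the vector of class indicators.
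The next proposition combines Stein's identity with the least squares description of LDA \cite{brillinger,haggstrom,htb}.

\begin{prop}[Relation between the weights]\label{prop:relation}
For admissible $M$, the matrices $L$ and $R$ annihilate $\one$, are positive definite on $\one^\perp$, and satisfy
\begin{equation}\label{eq:relation}
WL=\Sigma^{-1}M=VR,\qquad N:=R-L=\Cov\big(p(X)-M^\top\Sigma^{-1}X\big).
\end{equation}
In particular, $W$ and $V$ have the same column space.
If the class means are pairwise distinct, then $N$ is positive definite on $\one^\perp$.
\end{prop}

For $K=2$ and $m_1\neq0$ the common column space is a line, which is the equality of slopes in \cite{source}.
Both predictors then depend on $x$ only through the score
\[
z(x)=m_1^\top\Sigma^{-1}x/r .
\]
This score has mean $0$ and variance $1$ under every distribution satisfying \eqref{eq:constraints}.
Our main result locates the two boundaries on its axis.

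\begin{thm}[Position of the decision boundaries for a binary target]\label{th:binary}
Let $K=2$ and $d\ge1$, and let $M\ne0$ be admissible.
Write the causal and anticausal log-odds of class $1$ as
\[
\alpha_c\,(z(x)-t_c)\qquad\text{and}\qquad\alpha_a\,(z(x)-t_a).
\]
\begin{enumerate}
\item[(i)] We have $\alpha_c>\alpha_a>0$. For fixed $\pi$ and $\Sigma$, the ratio $\alpha_c/\alpha_a$ takes every value in $(1,\infty)$ as $M$ varies.
\item[(ii)] If $\pi_1=\pi_2$, then $t_c=t_a=0$.
\item[(iii)] If $\pi_1<\pi_2$, then
\[
0<t_c<t_a<t_c+1 .
\]
The constant $1$ cannot be replaced by $0.61$.
\end{enumerate}
In particular, the decision boundaries coincide if and only if $\pi_1=\pi_2$.
\end{thm}

The substance of the theorem is part (iii).
The threshold $t_c$ is defined implicitly by two logistic-normal integrals.
For unbalanced classes both thresholds tend to infinity as $M\to0$, yet their difference keeps its sign and stays bounded.

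With more classes, the common column space can have dimension two or more, and it no longer determines the individual boundaries.

\begin{thm}[Slopes differ for three or more classes]\label{th:multi}
Let $K\ge3$ and $d\ge2$.
\begin{enumerate}
\item[(i)] Fix any $\pi$ and $\Sigma$. For all $M$ outside a relatively closed null subset of $\cA(\pi,\Sigma)$, no pair of classes has parallel causal and anticausal boundaries.
\item[(ii)] Let $\Sigma=I$. The supremum, over $\pi$ and admissible $M$, of the angle between the causal and anticausal boundaries of classes $1$ and $2$ is $90^\circ$.
\end{enumerate}
\end{thm}

\subsection{What do the differences mean?}

For a binary target, the two predictors rank all inputs in the same order.
Their probabilities are never the same function of the input unless $M=0$, because the causal log-odds grow faster.
Whether their decisions differ depends only on the class proportions.

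\begin{cor}[Cost of assuming the wrong direction]\label{cor:cost}
In the setting of Theorem~\ref{th:binary}(iii), the two decision rules disagree, up to ties, exactly on the slab $t_c<z(x)<t_a$, where only the causal rule predicts the rarer class.
Under the CMAXENT distribution of either direction, the rule derived from the other direction has strictly larger 0--1 risk.
\end{cor}

For a rare disease, for instance, treating the measurements as risk factors flags every patient who would be flagged by treating them as symptoms, and some patients besides.
The remark in \cite{source} that the two methods perform equally well without distribution shift thus holds for ranking, but for the 0--1 loss it needs balanced classes.
Balance does not help when $K\ge3$, since Theorem~\ref{th:multi}(i) includes uniform $\pi$.

\section{Partially known covariances}\label{sec:partial}

Let $G$ be a graph on $\{1,\dots,d\}$.
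We keep $\pi$ and $M$, but now $\E[X_iX_j]$ is given only when $i=j$ or $\{i,j\}$ is an edge.
We assume that the given entries have a positive definite completion.
Let $\cS_G$ be the space of symmetric matrices that vanish at the unspecified positions.

We use the following result \cite{dempster,grone}.
A partial symmetric matrix with specified diagonal that has a positive definite completion has a unique such completion of maximum determinant, and this is the only positive definite completion whose inverse lies in $\cS_G$.

In the \textbf{causal direction}, CMAXENT gives $X\sim\cN(0,\hat\Sigma)$, where $\hat\Sigma$ is the maximum determinant completion of the given entries.
Proposition~\ref{prop:causal} then applies with $\hat\Sigma$ in place of $\Sigma$.

In the \textbf{anticausal direction}, it is the conditional covariance that is completed.
We obtain \eqref{eq:lda} with $S$ replaced by $\hat S$, the maximum determinant completion of the entries of $\hat\Sigma-M\Pi^{-1}M^\top$ at the specified positions.

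For $K=d=2$, it is shown in \cite{source} that losing the one covariance can change the slopes.
This happens generically for every incomplete graph, whatever the values of the known covariances.

\begin{thm}[Slopes differ whenever a covariance is unknown]\label{th:partial}
Let $K\ge2$ and suppose that $G$ is not complete.
Fix $\pi$ and the given second moments.
For all $M$ outside a relatively closed null subset of $\cA(\pi,\hat\Sigma)$, no pair of classes has parallel causal and anticausal boundaries.
\end{thm}

Together with Proposition~\ref{prop:relation} and Theorem~\ref{th:multi}, this gives a dichotomy.

\begin{cor}[Exact scope of the equality of slopes]
Let $d\ge2$, and fix $\pi$, $G$ and the given second moments.
If $K=2$ and $G$ is complete, the boundaries are parallel for every admissible $M$.
In all other cases, for almost every admissible $M$ they are parallel for no pair of classes.
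\end{cor}

\section{Discussion}\label{sec:discussion}

We have determined when the assumed causal direction changes the decisions of a merged predictor.
Given at least two covariates, and apart from null sets of class means, the two directions have the same decision boundaries in one situation only: the target is binary, the classes are balanced, and all covariances are known.
Imbalance translates the boundary, in a known direction and by a bounded amount.
A third class or a missing covariance rotates it.

Some questions remain.
We have not determined the best constant in Theorem~\ref{th:binary}(iii); the proof places it between $0.61$ and $0.99$.
We have not classified the exceptional moments in Theorems~\ref{th:multi} and~\ref{th:partial}.
Finally, the ordering of the thresholds uses the logistic form of the causal predictor, and we do not know whether it persists for merging principles other than Shannon entropy.

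\appendix

\section{Derivation of the predictors}

\subsection{Proof of Proposition~\ref{prop:causal}}

\paragraph{Existence and uniqueness.}
Let $X\sim\cN(0,\Sigma)$ and $f_k(x)=w_k^\top x+b_k$.
On $\cM\times\one^\perp$ define
\[
F(W,b)=\E\log\sum_k e^{f_k(X)} .
\]
The derivatives of log-sum-exp of every positive order are bounded, so $F$ is smooth.
Its second derivative in a direction $(W',b')$ is the expectation of the variance of $w_k'^\top X+b_k'$ under $k\sim p(X)$.
This vanishes only if the $K$ affine functions coincide, which under our normalisation forces $(W',b')=0$.
Hence
\[
\nabla F=\big(\E[Xp(X)^\top],\ \E[p(X)]-\one/K\big)
\]
is a diffeomorphism onto an open set.

Let $M$ be admissible, as witnessed by a positive conditional $q$.
Then
\[
F(W,b)-\tr(W^\top M)-\pi^\top b\ \ge\ \E\sum_kq_k(X)\big(\max_jf_j(X)-f_k(X)\big).
\]
The right side is continuous, positively homogeneous of degree one, and positive for $(W,b)\ne0$.
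So the left side attains its minimum, and at the minimiser $p$ satisfies \eqref{eq:constraints}.
For any conditional $\tilde q$ satisfying \eqref{eq:constraints}, Gibbs' inequality gives
\[
-\E\sum_k\tilde q_k\log\tilde q_k\le-\E\sum_k\tilde q_k\log p_k=-\E\sum_kp_k\log p_k ,
\]
with equality only if $\tilde q=p$ almost everywhere.
Thus $p$ is the CMAXENT predictor.

It follows that $\cA(\pi,\Sigma)$ is a slice of the image of $\nabla F$, so it is open, and $W$ is a smooth function of $M$ on it.
It is convex because conditionals can be mixed, and the choice $q\equiv\pi$ shows that it contains $0$.

\paragraph{Dependence on $W$.}
Fix any $W\in\cM$.
By Jensen's inequality, $F(W,b)-\pi^\top b\ge\log\sum_ke^{b_k}-\pi^\top b$, which is coercive on $\one^\perp$.
So there is a unique $b(W)$ with $\E[p(X)]=\pi$, and it is smooth by the implicit function theorem.
This gives the smooth inverse $W\mapsto M$.

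For $W=\epsilon U$ with $\epsilon>0$, substitute $x'=\epsilon x$ in the integrals $\E[p_k(X)]$ and $\E[Xp_k(X)]$.
The softmax factor then no longer involves $\epsilon$.
It is holomorphic in $b$ and bounded by $1/\cos1$ when all $|\operatorname{Im}b_j|<1$, uniformly in $x'$.
The density of $\cN(0,\epsilon^2\Sigma)$ is holomorphic in $\epsilon$ near the positive axis, with locally uniform Gaussian bounds.
Both integrals are therefore analytic in $(\epsilon,b)$.
By the analytic implicit function theorem, $b(\epsilon U)$ and $M(\epsilon U)$ are analytic for $\epsilon>0$.

\paragraph{The binary case.}
We may assume $r>0$.
Put $Z=z(X)$ and $t=\Phi^{-1}(\pi_2)$, so that $\varphi(t)=\varphi(\Phi^{-1}(\pi_1))$.
If $q$ witnesses admissibility, then
\[
0<\E\big[(Z-t)(1_{Z>t}-q_1(X))\big]=\varphi(t)-r .
\]
Conversely, if $\lambda=r/\varphi(t)<1$, then $q_1=\lambda1_{Z>t}+(1-\lambda)\pi_1$ is a witness, because $\E[X\mid Z]=Zm_1/r$.
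\qed

\subsection{Proof of Proposition~\ref{prop:anticausal}}

By the law of total covariance, $S=\E[\Cov(X\mid Y)]$ under every distribution satisfying \eqref{eq:constraints}.
In the causal model each class has a density, so $S\succ0$.
The conditionals $\cN(\mu_k,S)$ satisfy \eqref{eq:constraints}, and their log-density is a linear combination of the constrained functions.
Gibbs' inequality shows as above that they are the unique maximiser, and Bayes' rule gives \eqref{eq:lda}.
\qed

\medskip
The same argument gives the two solutions stated in Section~\ref{sec:partial}.
Since $\hat\Sigma^{-1}$ and $\hat S^{-1}$ lie in $\cS_G$, the Gaussian log-densities again involve only constrained functions.
The completion $\hat S$ exists because $\hat\Sigma-M\Pi^{-1}M^\top\succ0$ for $M\in\cA(\pi,\hat\Sigma)$.

\subsection{Proof of Proposition~\ref{prop:relation}}

Gaussian integration by parts gives $M=\E[Xp(X)^\top]=\Sigma WL$.
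Both $L$ and $R$ are symmetric and annihilate $\one$.
Since $V$ differs from $S^{-1}M\Pi^{-1}$ by a matrix with equal columns,
\[
VR=S^{-1}M\Pi^{-1}R=S^{-1}\big(M-M\Pi^{-1}M^\top\Sigma^{-1}M\big)=\Sigma^{-1}M .
\]
Next, $R-L=\Cov(p(X))-M^\top\Sigma^{-1}M$, which is the covariance in \eqref{eq:relation}.
As $p>0$, the matrix $L$ is positive definite on $\one^\perp$, and so is $R=L+N$.

Suppose that the class means are distinct.
Then so are the $w_k$, since $w_j=w_k$ would make $p_j/p_k$ constant and give $\mu_j=\mu_k$.
If $a^\top Na=0$, then $a^\top p(x)$ is affine and bounded, and so equals a constant $\kappa$.
Thus $\sum_k(a_k-\kappa)e^{w_k^\top x+b_k}=0$ for all $x$.
Exponentials with distinct exponents are linearly independent, so $a=\kappa\one$.
\qed

\section{A cumulant inequality}

For $c>0$ let
\begin{equation}\label{eq:psi}
\psi(a)=\log\int_\R e^{au}\varphi(u)\sech(cu)\,du .
\end{equation}
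This function is even, analytic and strictly convex.
Its derivatives are the cumulants of the density proportional to the integrand.

\begin{lem}[Monotonicity of a cumulant ratio]\label{lem:cumulant}
We have $0<\psi''<1$ on $\R$, and
\[
J(a)=e^{\psi(a)}\,\frac{\psi'''(a)}{\psi'(a)}
\]
is positive and nondecreasing on $(0,\infty)$.
\end{lem}

The sign of $\psi'''$ is a reversed Griffiths--Hurst--Sherman inequality; see \cite{emn,en} for such inequalities and their connection with parabolic equations.
Evolution equations for cumulants like those below are also familiar from stochastic localisation \cite{eldan}.
The additional ingredient here is the monotonicity of $J$.
We prove all the assertions directly, using the following form of the maximum principle.

\begin{lem}[Maximum principle]\label{lem:max}
Let $f(x,\tau)$ be smooth on $[0,\infty)\times[0,T]$ and nonnegative where $x=0$ or $\tau=0$, and let $f\to0$ uniformly in $\tau$ as $x\to\infty$.
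Suppose that
\[
f_\tau\ge\tfrac12f_{xx}+\beta f_x+\gamma f\qquad\text{for }x>0,\ 0<\tau\le T,
\]
where $\beta$ and $\gamma$ are real-valued functions and $\gamma\le C$ for a constant $C$.
Then $f\ge0$.
\end{lem}

\begin{proof}
Otherwise $\tilde f=e^{-(C+1)\tau}f$ attains a negative minimum at a point with $x>0$ and $\tau>0$.
There $\tilde f_\tau\le0$, $\tilde f_x=0$ and $\tilde f_{xx}\ge0$.
But the hypothesis gives $\tilde f_\tau\ge(\gamma-C-1)\tilde f>0$ at that point.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cumulant}]
\emph{Step 1: heat flow.}
Let $\xi$ be standard normal, and set
\[
\ell(x,\tau)=\log\E\sech(x+\sqrt\tau\,\xi),\qquad
\ell_j=\partial_x^j\ell,\qquad n=x+\tau\ell_1,\qquad \eta=n_x=1+\tau\ell_2 .
\]
All derivatives of $\sech$ are bounded, so $\ell$ is smooth on $\R\times[0,\infty)$.
It is even in $x$ and satisfies $\ell_\tau=\frac12(\ell_2+\ell_1^2)$.
Completing the square in \eqref{eq:psi} gives $\psi(a)=a^2/2+\ell(ca,c^2)$.
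Hence, at $(x,\tau)=(ca,c^2)$,
\begin{equation}\label{eq:dictionary}
\psi'=n/c,\qquad\psi''=\eta,\qquad\psi'''=c^3\ell_3,\qquad\psi''''=c^4\ell_4 .
\end{equation}
Define
\[
A=n\ell_4-\eta\ell_3,\qquad B=n^2\ell_3,\qquad Q=\tau A+B .
\]
By \eqref{eq:dictionary},
\begin{equation}\label{eq:Jprime}
J'=\frac{e^\psi}{(\psi')^2}\big(\psi'\psi''''-\psi''\psi'''+(\psi')^2\psi'''\big)=\frac{c\,e^\psi}{(\psi')^2}\,Q .
\end{equation}
We will show that $\ell_3\ge0$ and $Q\ge0$ on $[0,\infty)\times[0,T]$ for every $T$.

\emph{Step 2: bounds and boundary values.}
Write $\sech x=2e^{-x}-2e^{-3x}\sigma(2x)$.
The last term and each of its derivatives are bounded on all of $\R$ by a constant times $e^{-3x}$.
Therefore $e^{\ell}=2e^{-x+\tau/2}(1+\rho)$, where $\rho$ and each of its $x$-derivatives are $O(e^{-2x})$ uniformly for $\tau\le T$.
As $x\to\infty$ we obtain, uniformly for $\tau\le T$,
\[
\ell_1=-1+O(e^{-2x}),\qquad \ell_j=O(e^{-2x})\quad(j\ge2).
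\]
So each $\ell_j$ with $j\ge1$ is bounded on the strip, and $\ell_3\to0$, $Q\to0$ and $\eta\to1$ uniformly.

The function $\eta$ equals $1$ at $\tau=0$, and it is positive for $\tau>0$ by \eqref{eq:dictionary}.
Thus $\eta\ge\eta_0>0$ on the strip, and $n\ge\eta_0x$.
Since $\ell_3$ is odd, $|\ell_3|\le x\sup|\ell_4|$.
Hence $\ell_3/n$ is bounded for $x>0$.

At $x=0$, both $\ell_3$ and $Q$ vanish.
At $\tau=0$ and $x\ge0$, we have $\ell_3=2\sech^2x\tanh x\ge0$ and $Q=x^2\ell_3\ge0$.

\emph{Step 3: evolution equations.}
Let $\cD=\partial_\tau-\frac12\partial_x^2-\ell_1\partial_x$, so that $\cD(fh)=f\cD h+h\cD f-f_xh_x$.
Differentiating the equation for $\ell$ gives
\[
\cD\ell_1=0,\qquad\cD\ell_2=\ell_2^2,\qquad\cD\ell_3=3\ell_2\ell_3,\qquad\cD\ell_4=4\ell_2\ell_4+3\ell_3^2 .
\]
The third equation and Lemma~\ref{lem:max} give $\ell_3\ge0$.

We also have $\cD n=0$, $\cD\eta=\eta\ell_2$ and $\eta_x=\tau\ell_3$.
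The product rule yields
\begin{align*}
\cD A&=4\ell_2A+3n\ell_3^2-\eta\ell_5+\tau\ell_3\ell_4, & A_x&=n\ell_5-\tau\ell_3^2,\\
\cD B&=3\ell_2B-\eta^2\ell_3-2n\eta\ell_4, & B_x&=2n\eta\ell_3+n^2\ell_4 .
\end{align*}
For $x>0$ put $\tilde\cD=\cD+(\eta/n)\partial_x$.
The added drift cancels the fifth derivative:
\[
\tilde\cD A=\Big(4\ell_2+\frac{\tau\ell_3}{n}\Big)A+3n\ell_3^2,\qquad
\tilde\cD B=3\ell_2B-\eta A .
\]
Now $\tilde\cD Q=A+\tau\tilde\cD A+\tilde\cD B$.
Using $1-\eta=-\tau\ell_2$ and $(\ell_3/n)B=n\ell_3^2$, we find
\[
\tilde\cD Q=\Big(3\ell_2+\frac{\tau\ell_3}{n}\Big)Q+2\tau n\ell_3^2 .
\]
The last term is nonnegative, and the coefficient of $Q$ is bounded by Step 2.
Lemma~\ref{lem:max} gives $Q\ge0$.

\emph{Step 4: strictness.}
By \eqref{eq:dictionary} and \eqref{eq:Jprime}, $J$ is nonnegative and nondecreasing.
If $J(a_0)=0$ for some $a_0>0$, then $\psi'''$ vanishes on $(0,a_0)$, and by analyticity $\psi$ is quadratic.
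Then $\varphi(u)\sech(cu)$ would be proportional to a Gaussian density, which is false.
So $J>0$.
Finally, $\psi''$ is even, strictly increasing on $(0,\infty)$, and tends to $1$ by Step 2.
Hence $\psi''<1$.
\end{proof}

\section{Derivation of the decision boundaries for a binary target}

This appendix proves Theorem~\ref{th:binary} and Corollary~\ref{cor:cost}.
Let $Z=z(X)$.
The constraints determine the quantities
\[
\nu_1=\E[Z\mid Y=1]=\frac r{\pi_1},\qquad
\nu_2=\E[Z\mid Y=2]=-\frac r{\pi_2},\qquad
\Delta=\nu_1-\nu_2=\frac{r}{\pi_1\pi_2},
\]
\[
s=\E[\Var(Z\mid Y)]=1-\frac{r^2}{\pi_1\pi_2}\in(0,1),\qquad g=\log\frac{\pi_2}{\pi_1}.
\]
The first column of \eqref{eq:relation}, together with \eqref{eq:lda}, gives
\begin{equation}\label{eq:binary}
\alpha_c=\frac{r}{\E[p_1p_2]},\qquad
\alpha_a=\frac{r}{\pi_1\pi_2-r^2}=\frac\Delta s,\qquad
t_a=\frac{\nu_1+\nu_2}{2}+\frac{gs}{\Delta}.
\end{equation}

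\subsection{Proof of parts (i) and (ii)}

The two denominators in \eqref{eq:binary} are $L_{11}$ and $R_{11}$, and $R_{11}-L_{11}=N_{11}>0$ by Proposition~\ref{prop:relation}.
So $\alpha_c>\alpha_a>0$.

Fix $\pi$ and $\Sigma$, and move $M$ along a ray.
As $r\to0$ we have $W\to0$ and $\E[p_1p_2]\to\pi_1\pi_2$, so $\alpha_c/\alpha_a\to1$.
As $r$ increases to $r_{\max}=\varphi(\Phi^{-1}(\pi_1))$, the matrix $M$ leaves every compact subset of $\cA(\pi,\Sigma)$, so $\alpha_c\to\infty$ by Proposition~\ref{prop:causal}.
The strict Cauchy--Schwarz inequality for a normal variable and an indicator gives $r_{\max}^2<\pi_1\pi_2$, so $\alpha_a$ stays bounded.
Continuity completes the proof of (i).

In the causal model $Z$ is standard normal and $\pi_1=\E\,\sigma(\alpha_c(Z-t_c))$.
The right side is strictly decreasing in $t_c$ and equals $1/2$ at $t_c=0$.
Hence $t_c=0$ if $\pi_1=\pi_2$, and $t_c>0$ if $\pi_1<\pi_2$.
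In the balanced case, \eqref{eq:binary} also gives $t_a=0$.
This proves (ii).

\subsection{The order of the thresholds}

Assume $\pi_1<\pi_2$, and write $t=t_c>0$ and $c=\alpha_c/2$.
In the causal model, the joint density of $Z-t$ and $Y$ is
\[
\varphi(u+t)\,\sigma(\pm2cu)=\tfrac12e^{-t^2/2}\,e^{(\pm c-t)u}\,\varphi(u)\sech(cu),
\]
with the upper sign for $Y=1$ and the lower sign for $Y=2$.
Both classes are thus exponential tilts of the same even density.
With $\psi$ as in \eqref{eq:psi},
\begin{equation}\label{eq:tilts}
\begin{aligned}
\pi_1&=\tfrac12e^{-t^2/2+\psi(c-t)},&\quad\nu_1&=t+\psi'(c-t),&\quad\Var(Z\mid Y=1)&=\psi''(c-t),\\
\pi_2&=\tfrac12e^{-t^2/2+\psi(c+t)},&\nu_2&=t-\psi'(c+t),&\Var(Z\mid Y=2)&=\psi''(c+t).
\end{aligned}
\end{equation}
Put $a_1=|c-t|$ and $a_2=c+t>a_1$.
Then
\[
g=\psi(a_2)-\psi(a_1),\qquad s=\pi_1\psi''(a_1)+\pi_2\psi''(a_2),\qquad\Delta=\psi'(c+t)+\psi'(c-t).
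\]
Substituting in \eqref{eq:binary},
\begin{align*}
\Delta\,(t_a-t)&=gs-\tfrac12\big(\psi'(a_2)^2-\psi'(a_1)^2\big)\\
&=\int_{a_1}^{a_2}\psi'''(a)\,\big(\psi(a)-\psi(a_1)-g\pi_1\big)\,da .
\end{align*}
The second equality is an integration by parts, whose boundary terms are $g\pi_2\psi''(a_2)+g\pi_1\psi''(a_1)=gs$.

Change variables to $\theta=\psi(a)-\psi(a_1)\in[0,g]$.
Since $\psi'''=Je^{-\psi}\psi'$,
\[
\Delta\,(t_a-t)=e^{-\psi(a_1)}\int_0^gJ(a(\theta))\,e^{-\theta}\,(\theta-g\pi_1)\,d\theta .
\]
Let $J_*$ be the value of $J(a(\theta))$ at $\theta=g\pi_1\in(0,g)$.
By Lemma~\ref{lem:cumulant}, $J_*>0$ and $(J(a(\theta))-J_*)(\theta-g\pi_1)\ge0$.
Using $\pi_1=1/(1+e^g)$, we conclude that
\[
\Delta\,(t_a-t)\ \ge\ e^{-\psi(a_1)}J_*\int_0^ge^{-\theta}(\theta-g\pi_1)\,d\theta
=2\pi_1e^{-\psi(a_1)}J_*\,(\sinh g-g)>0 .
\]
Hence $t_a>t_c$.

\subsection{The distance between the thresholds}

Keep $c$ fixed, and regard the quantities in \eqref{eq:tilts} as functions of $t\ge0$.
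Then $g(0)=0$ and $g'=\Delta$.
By Lemma~\ref{lem:cumulant}, $g''=\psi''(c+t)-\psi''(|c-t|)\ge0$, so $g\le t\Delta$.
For $t>0$, since $s<1$ and $\nu_2<0$,
\begin{equation}\label{eq:crude}
t_a-t<\frac{\nu_1+\nu_2}{2}+\frac g\Delta-t\le\frac{\nu_1+\nu_2}{2}<\frac\Delta2 .
\end{equation}

For large $\Delta$ we need a second bound.
Let $E_k=-\log\pi_k-t\nu_k+\nu_k^2/2$.
The first inequality in \eqref{eq:crude} reads $\Delta(t_a-t)<E_1-E_2$, and $E_2>0$ because $\nu_2<0$.
Put
\[
\nu_*=\nu_1(0)=\psi'(c)=2\E[Z\sigma(2cZ)]\le2\varphi(0)<0.8 .
\]
By \eqref{eq:tilts} and Lemma~\ref{lem:cumulant}, we have $(-\log\pi_1)'=\nu_1$ and $\nu_1'=1-\psi''(c-t)>0$.
Therefore
\[
E_1'=(\nu_1-t)\,\nu_1'=\psi'(c-t)\,\nu_1'\le\nu_*\nu_1' .
\]
Integrating from $0$, where $E_1=\log2+\nu_*^2/2$, gives $E_1\le\log2-\nu_*^2/2+\nu_*\nu_1$.
Since $\nu_1<\Delta$,
\begin{equation}\label{eq:large}
t_a-t<\nu_*+\frac{\log2-\nu_*^2/2}{\Delta}.
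\end{equation}
If $\Delta\le1.98$, then \eqref{eq:crude} gives $t_a-t<0.99$.
For $\Delta\ge1.98$ and $0\le\nu_*\le0.8$, the right side of \eqref{eq:large} is increasing in $\nu_*$ and decreasing in $\Delta$.
It is therefore at most $0.8+(\log2-0.32)/1.98<0.99$.
In both cases $t_a<t_c+1$.

For the lower bound on the constant, take $\pi_1=\Phi(-3)$ and let $r$ increase to $\varphi(3)$.
Then $\alpha_c\to\infty$, and $\pi_1=\E\,\sigma(\alpha_c(Z-t_c))$ forces $t_c\to3$.
From $\Phi(-3)\approx0.00134990$ and $\varphi(3)\approx0.00443185$, the limiting values are $\Delta\approx3.2875$, $g\approx6.6064$ and $s\approx0.98543$.
By \eqref{eq:binary},
\[
t_a=\frac{(\pi_2-\pi_1)\Delta}{2}+\frac{gs}{\Delta}\longrightarrow3.619\ldots>3.61 .
\]
This completes the proof of Theorem~\ref{th:binary}.
\qed

\subsection{Proof of Corollary~\ref{cor:cost}}

The causal and anticausal rules choose class $1$ on $\{z>t_c\}$ and $\{z>t_a\}$, respectively.
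Each is the Bayes rule of its own model.
The open slab between the thresholds has positive probability in both models, and on it each model strictly prefers its own label.
\qed

\section{Derivation of the decision boundaries for three or more classes}\label{app:multi}

Fix $\pi$ and $\Sigma$.
By Proposition~\ref{prop:causal} we may use $W\in\cM$ as the parameter, because a diffeomorphism preserves closed null sets.
There are finitely many pairs of classes, so after relabelling it suffices to treat classes $1$ and $2$.
Their boundaries are parallel exactly when the exterior product
\[
\omega(W)=(w_1-w_2)\wedge(v_1-v_2)
\]
vanishes.
Since $V$ is analytic in $M$, the function $\omega$ is smooth on $\cM$ and analytic along open rays.
Gaussian integrals of the softmax need not be analytic at $W=0$, so we argue one ray at a time.

\begin{lem}[Zeros along rays]\label{lem:rays}
Let $\omega$ be a smooth vector-valued function on $\cM$ that is analytic along every open ray from $0$.
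If its Taylor series at $0$ is not identically zero, then its zero set is closed and null.
\end{lem}

\begin{proof}
Choose a component with a nonzero Taylor series, and let $P$ be its first nonzero homogeneous term.
For almost every unit vector $U$ we have $P(U)\ne0$.
Along the ray through such a $U$, the component is analytic and not identically zero, so it has at most countably many zeros.
The zero set of $\omega$ is closed by continuity, and integration in polar coordinates shows that it is null.
\end{proof}

\subsection{Proof of Theorem~\ref{th:multi}(i)}

Linear changes of coordinates preserve parallelism, so assume $\Sigma=I$.
Let $W=\epsilon U$, where $U$ has columns $u_k$.
Adding one vector to all the $u_k$ changes none of $p$, $w_1-w_2$ and $WN$.
For this computation we may therefore use the normalisation $\sum_k\pi_ku_k=0$.

By the symmetry $X\mapsto-X$, the intercept $b(\epsilon U)$ is even in $\epsilon$, so it equals $b(0)+O(\epsilon^2)$.
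The softmax has bounded derivatives, and Taylor's formula gives, in $L^2$,
\[
p_k(X)=(\text{affine in }X)+\frac{\epsilon^2}{2}\pi_kX^\top H_kX+O(\epsilon^3),\qquad
H_k=u_ku_k^\top-\sum_j\pi_ju_ju_j^\top .
\]
The matrix $N$ is the covariance of $p(X)$ after its projection onto affine functions is removed.
Quadratic forms are uncorrelated with $X$, and $\Cov(X^\top H_jX,X^\top H_kX)=2\tr(H_jH_k)$.
Hence
\[
N_{jk}=\frac{\epsilon^4}{2}\pi_j\pi_k\tr(H_jH_k)+O(\epsilon^5).
\]
By \eqref{eq:relation}, $(W-V)R=WN$.
Since $R=\Pi-\pi\pi^\top+O(\epsilon^2)$, the equation $Ra=e_1-e_2$ has a solution $a=e_1/\pi_1-e_2/\pi_2+O(\epsilon^2)$.
Applying both sides to $a$ and using $\sum_k\pi_ku_k=0$, we get
\[
(w_1-w_2)-(v_1-v_2)=\frac{\epsilon^5}{2}\Gamma+O(\epsilon^6),\qquad
\Gamma=\sum_k\pi_k\big[(u_k^\top u_1)^2-(u_k^\top u_2)^2\big]u_k .
\]
Thus $\omega(\epsilon U)=-\frac12\epsilon^6(u_1-u_2)\wedge\Gamma+O(\epsilon^7)$.
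By Lemma~\ref{lem:rays}, it remains to find one $U$ with $(u_1-u_2)\wedge\Gamma\ne0$.

Let $\pi_*=1-\pi_1-\pi_2>0$.
In the first two coordinates, take
\[
u_1=(x_1,h),\qquad u_2=(x_2,h),\qquad u_k=-\frac{\pi_1u_1+\pi_2u_2}{\pi_*}\quad(k\ge3).
\]
Then $u_1-u_2$ lies on the first axis, while the second coordinate of $\Gamma$ is
\[
h\,(x_1^2-x_2^2)\Big[\pi_1x_1^2+\pi_2x_2^2-\frac{\pi_1+\pi_2}{\pi_*^2}(\pi_1x_1+\pi_2x_2)^2\Big]+O(h^3).
\]
The bracket is a nonzero polynomial, because its $x_1x_2$ coefficient is nonzero.
Choose $x_1,x_2$ so that the coefficient of $h$ does not vanish, which entails $x_1\ne x_2$, and then choose $h\ne0$ small.
\qed

\subsection{Proof of Theorem~\ref{th:multi}(ii)}

We use only the first two coordinates.
For $u\in\R^2$ and $t,\epsilon,\kappa>0$, consider the softmax model with scores
\[
f_1(x)=\epsilon u^\top x,\qquad f_2(x)=0,\qquad f_k(x)=\kappa(x_2+t)\quad(k\ge3).
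\]
By Proposition~\ref{prop:causal}, it is the causal predictor for its own moments, and $w_1-w_2=\epsilon u$.

Let $\kappa\to\infty$.
By dominated convergence, the moments tend to those of a limiting model.
In that model classes $1$ and $2$ share the half-plane $\{x_2<-t\}$, with $p_1=\sigma(\epsilon u^\top x)$ there, and the other classes share its complement equally.
The limiting $S$ is positive definite, so $v_1-v_2=S^{-1}(\mu_1-\mu_2)$ converges as well.

Next let $\epsilon\to0$.
Then
\[
\frac{\mu_1-\mu_2}{\epsilon}\to\Cov(X\mid X_2<-t)\,u=\diag(1,\eta_t)\,u,\qquad S\to\diag(1,s_t),
\]
where $\eta_t=\Var(X_2\mid X_2<-t)$ and $s_t=1-\varphi(t)^2/(\Phi(t)\Phi(-t))$.
Put $\lambda=\eta_t/s_t$ and choose $u=(\sqrt\lambda,1)$.
The direction of $v_1-v_2$ tends to that of $(\sqrt\lambda,\lambda)$, whose angle with $u$ has cosine $2\sqrt\lambda/(1+\lambda)$.
As $t\to\infty$ we have $\eta_t\to0$ and $s_t\to1$, so this cosine tends to $0$.
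\qed

\section{Derivation of the decision boundaries with unknown covariances}

\begin{proof}[Proof of Theorem~\ref{th:partial}]
Write $A|_G$ for the entries of a matrix $A$ at the specified positions.
On the positive definite matrices in $\cS_G$, the map $\Omega\mapsto\Omega^{-1}|_G$ is analytic, with derivative $A\mapsto-(\Omega^{-1}A\Omega^{-1})|_G$.
If this derivative vanishes at $A\in\cS_G$, then $\tr(\Omega^{-1}A\Omega^{-1}A)=0$, so $A=0$.
The derivative is therefore invertible.
By the inverse function theorem and the uniqueness of the completion, $\hat S^{-1}$ is analytic in $M$.

Define $\omega$ as in Appendix~\ref{app:multi}, now with $v_1-v_2=\hat S^{-1}(\mu_1-\mu_2)$.
It is smooth in $W$ and analytic along open rays.
By Lemma~\ref{lem:rays}, it suffices to show that its Taylor series at $0$ is nonzero.

Take $W=\epsilon\beta(e_1-e_2)^\top$ with $\beta\in\R^d$, and put $u=\hat\Sigma\beta$.
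Since $M=\hat\Sigma WL$, every column of $M$ is a multiple of $u$.
Since $L=\Pi-\pi\pi^\top+O(\epsilon)$,
\[
\mu_1-\mu_2=\big(2\epsilon+O(\epsilon^2)\big)u,\qquad
M\Pi^{-1}M^\top=\big(\kappa\epsilon^2+O(\epsilon^3)\big)uu^\top,
\]
where the error terms are scalars and $\kappa>0$ depends only on $\pi$.
The derivative computed above gives
\[
\hat S^{-1}=\hat\Sigma^{-1}+\kappa\epsilon^2A_\beta+O(\epsilon^3),
\]
where $A_\beta\in\cS_G$ solves $(\hat\Sigma A_\beta\hat\Sigma)|_G=(uu^\top)|_G$.
Equivalently, $A_\beta$ is the orthogonal projection of $\beta\beta^\top$ onto $\cS_G$ for the inner product $\langle A,A'\rangle=\tr(\hat\Sigma A\hat\Sigma A')$ on symmetric matrices.
It follows that
\[
\omega(W)=4\kappa\epsilon^4\,\beta\wedge(A_\beta\hat\Sigma\beta)+O(\epsilon^5).
\]

Suppose that $A_\beta\hat\Sigma\beta$ were a multiple of $\beta$ for every $\beta$.
The derivative of $q(\beta)=\langle A_\beta,A_\beta\rangle$ in a direction $\delta$ is $4\delta^\top\hat\Sigma A_\beta\hat\Sigma\beta$, which would then vanish whenever $\delta^\top\hat\Sigma\beta=0$.
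So $q$ would be constant on the ellipsoid $\beta^\top\hat\Sigma\beta=1$, which is connected because an incomplete graph has $d\ge2$ vertices.

On this ellipsoid $\beta\beta^\top$ has norm $1$.
When $\beta$ lies on a coordinate axis, $\beta\beta^\top$ is diagonal and belongs to $\cS_G$, so the constant would be $1$.
The projection would then preserve the norm of every $\beta\beta^\top$, and so every $\beta\beta^\top$ would belong to $\cS_G$.
This is false for $\beta=e_i+e_j$ when $i\neq j$ are not adjacent in $G$.
Hence the coefficient of $\epsilon^4$ is nonzero for some $\beta$.
\end{proof}

\end{document}
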